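# Optimal Sparse Quantized Clustering: the Exact Price of Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

Large datasets are commonly sparsified or quantized before they are analysed, and random matrix theory has measured what particular operators of this kind cost in clustering accuracy. Here we optimize over all ways of compressing the samples. Each of $n$ samples from a two-class Gaussian mixture in dimension $p\sim cn$ is reduced to $Rp$ bits by an arbitrary encoder, and an arbitrary decoder clusters the result. We determine the exact limit of the minimax misclassification rate for every $R$, $c$ and signal-to-noise ratio $\rho$. We do the same for principal component analysis in the spiked covariance model. Both problems have a phase transition at $\rho^2\Gamma(R)=c$, where $\Gamma$ is the concave envelope of $(1-2^{-2R})^2$. In particular, about $1.77\,p^2/\rho^2$ bits are necessary in total, however they are divided among the samples. The optimum is approached in polynomial time by dropping a common set of coordinates and vector-quantizing the rest.

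## 1 Introduction

Storage is often the first resource that a large dataset exhausts. The usual remedy is to keep only a few bits of each sample, and the usual worry is that the structure one hoped to find disappears with the other bits. The standard test case is the mixture $\mathcal N(\pm\mu,I_p)$ with $\|\mu\|^2\to\rho$ and $p/n\to c$. Without compression, the classes can be found better than by chance exactly when $\rho^2>c$, and the optimal error is known (Baik et al., 2005; Paul, 2007; Lesieur et al., 2016; Miolane, 2017).

Several works compute how this picture changes under a given cost-saving operation. Zarrouk et al. (2020) delete entries of the Gram matrix at random. Liao, Couillet and Mahoney (2021) threshold or quantize them, derive the resulting spectral phase transition, and tune three families of operators to a storage budget. Couillet et al. (2021) also puncture the data matrix. Chen and Yang (2026) study partial and exact recovery from one dithered bit per entry, and Even (2026) treats missing entries. In each case the compression mechanism is fixed in advance. This leaves open the question behind the comparisons: for a given number of bits, what is the best that *any* mechanism can do?

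Lower bounds over all encoders are the subject of communication-constrained estimation, where they usually hold up to constant factors (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020). Such bounds cannot locate a phase transition. Exact answers are known for linear Gaussian problems (Oohama, 1998; Zhu and Lafferty, 2014), and Kipnis and Reeves (2021) show that random spherical codes act on data like added Gaussian noise.

The closest result is that of Ordentlich and Polyanskiy (2024), who find the least mean squared error for multiplying two independent, separately compressed Gaussian matrices. Their distortion-rate function is $1-\Gamma(R)$. The critical rate $R_*\approx0.906$ and the strategy of rotating, dropping coordinates and quantizing are theirs. Their converse does not apply to clustering, because the class structure carries a vanishing fraction of the energy of the Gram matrix, and a decoder need not estimate that matrix at all.

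This paper solves the problem when each sample is compressed separately, with no restriction on the encoders or the decoder. It establishes three results.

1. **Every encoder acts as a Gaussian channel** (Theorem 1). After a vanishing amount of side information is added, the posterior depends on the encoders only through their conditional means, and it satisfies a closed matrix equation.
2. **The optimal trade-off is explicit** (Theorem 2). For all $(\rho,c,R)$ we give the minimax misclassification rate and the minimax alignment with $\mu$, for clustering and for principal component analysis (PCA). Polynomial-time schemes approach both.
3. **The phase transition is at $\rho^2\Gamma(R)=c$** (Theorem 3), even when bits are divided among the samples in a data-dependent way. Two consequences follow:
   - (a) a universal minimum on the total storage (Corollary 1);
   - (b) applying one entry-wise operator to all coordinates is suboptimal by an unbounded factor as $R\to0$ (Proposition 1).

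## 2 System model and preliminaries

**Basic setup.** We observe
$$x_i=v_i\mu+z_i\in\mathbb R^p,\qquad i=1,\dots,n,\tag{1}$$
where the $z_i\sim\gamma=\mathcal N(0,I_p)$ and $v_i\sim P_v$ are all independent. In the *clustering model* $P_v$ is uniform on $\{\pm1\}$. In the *PCA model* $P_v=\mathcal N(0,1)$, so that $x_i\sim\mathcal N(0,I_p+\mu\mu^{\sf T})$. Throughout, $p/n\to c\in(0,\infty)$, and a sequence $\mu=\mu_p$ is *admissible* if $\|\mu\|^2\to\rho>0$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and nuclear norms.

A *scheme* consists of measurable encoders $f_i$, which produce binary strings $m_i=f_i(x_i)$, and a decoder that sees $m_1,\dots,m_n$. All of them may depend on $n,p,\rho$ and on a shared random seed, but not on $\mu$. We consider two storage constraints.

- The scheme has *rate* $R$ if every $m_i$ has length at most $Rp$.
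- It has *total rate* $R$ if, for every admissible $\mu$, the lengths sum to at most $Rnp$ with probability tending to one. This weaker constraint allows subsampling and variable-length codes.

The decoder returns $\hat v\in\{\pm1\}^n$ or a unit vector $\hat u$, evaluated by
$$\mathrm{Err}=\frac12\Big(1-\frac{|\hat v^{\sf T}v|}{n}\Big),\qquad \mathrm{Align}=\frac{\langle\hat u,\mu\rangle^2}{\|\mu\|^2}.$$
Thus Err is the misclassification rate up to exchange of the classes. Any kernel method run on the stored samples is such a decoder. Quantizing a Gram matrix computed from *uncompressed* samples, as Liao et al. (2021) do, is a different architecture and is not a scheme in this sense.

**Scalar channels.** For $\zeta\sim\mathcal N(0,1)$ independent of $v\sim P_v$, put
$$\psi(s)=\mathbb E\big[\mathbb E[v\mid\sqrt s\,v+\zeta]^2\big],\qquad \eta(r)=1-2^{-2r}.$$
Then $\psi(s)=\mathbb E\tanh(s+\sqrt s\,\zeta)$ for clustering and $\psi(s)=s/(1+s)$ for PCA. In both cases $\psi$ is strictly increasing and concave (see Deshpande et al., 2017, for the first), and $\psi(s)=s-s^2+O(s^3)$. Hence $\psi(s)<s$ for $s>0$.

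For $\kappa\in(0,1]$, let $\eta_\kappa=\eta(R/\kappa)$ and let $s_\kappa$ be the largest solution of
$$s=\Phi_\kappa(s),\qquad \Phi_\kappa(s)=\frac{\kappa\rho^2\eta_\kappa^2\,\psi(s)}{c+\rho\eta_\kappa\,\psi(s)}.\tag{2}$$
The map $\Phi_\kappa$ is bounded, increasing and strictly concave. Therefore $s\le\Phi_\kappa(s)$ if and only if $s\le s_\kappa$, and $s_\kappa>0$ if and only if $\kappa\eta_\kappa^2\rho^2>c$. The value $s_\kappa$ is continuous in $(\kappa,R)$ and vanishes for small $\kappa$.

The ratio $\eta(r)^2/r$ increases up to the positive root $R_*\approx0.906$ of $2^{2r}=1+4r\log2$, and decreases afterwards. Hence
$$\Gamma(R):=\max_{0<\kappa\le1}\kappa\eta_\kappa^2=\begin{cases}R/C_*,&R\le R_*,\\ \eta(R)^2,&R\ge R_*,\end{cases}\qquad C_*=\frac{R_*}{\eta(R_*)^2}\approx1.771.\tag{3}$$
The function $\Gamma$ is increasing and concave, with $\eta^2\le\Gamma\le1$.

**Vector channels.** We use two standard identities (Guo et al., 2005; Payaró and Palomar, 2009). Let $u\sim\gamma$, let $\mathcal G$ be any observation of $u$, and let $y=H^{1/2}u+\xi$ with $H\succeq0$ and independent noise $\xi\sim\gamma$. Write $\Sigma=\mathrm{Cov}(u\mid\mathcal G,y)$. Then
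$$\nabla_H I(u;y\mid\mathcal G)=\tfrac12\mathbb E\Sigma,\qquad \frac{d}{dt}\mathbb E\big\|\mathbb E[u\mid\mathcal G,y]\big\|^2=\mathbb E\|\Sigma\|_F^2,\tag{4}$$
where $d/dt$ is taken along $H+tI$.

**Side information.** For lower bounds we take $\mu=\beta\theta$ with $\theta\sim\gamma$ and $\beta=\sqrt{\rho/p}$, and we fix deterministic encoders. We give the decoder the additional observations
$$y_0=H^{1/2}\theta+\xi_0,\qquad y_i=\sqrt{t_i}\,x_i+\xi_i,$$
with independent $\xi_i\sim\gamma$. Put $o_i=(m_i,y_i)$ and $\mathcal F=\sigma(y_0,o_1,\dots,o_n)$, and define
$$\hat\theta=\mathbb E[\theta\mid\mathcal F],\qquad \Sigma=\mathrm{Cov}(\theta\mid\mathcal F),\qquad Q=\mathbb E[\hat\theta\hat\theta^{\sf T}]\preceq I.$$

Let $\mathbb E_0$ refer to the *null law* $x_i\sim\gamma$. Under it, let $\nu_i$ be the conditional law of $x_i$ given $o_i$, with mean $\hat x_i$ and covariance $\Sigma_i$. By (4), the integral of $\mathbb E_0\|\Sigma_i\|_F^2$ over $t_i$ is at most $p$. We can therefore fix
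$$0\le t_i\le p^{-1/2}\quad\text{with}\quad\mathbb E_0\|\Sigma_i\|_F^2\le p^{3/2}.\tag{5}$$
Finally, $\bar{\mathbb E}=\frac1n\sum_i\mathbb E_0$ denotes the null expectation for a uniformly chosen sample, whose index we omit.

## 3 Main technical results

The first result describes what can be inferred from an arbitrary family of encoders. It involves no storage constraint, and the messages may take values in any Borel space. Appendices A.1–A.3 give the proof.

**Theorem 1 (Gaussian equivalent of an arbitrary encoder).** *In the setting above there is a deterministic $0\preceq H\preceq p^{-1/8}I$ such that, with*
$$s_i=\beta^2\,\hat x_i^{\sf T}Q\hat x_i,\qquad F=n\beta^2\,\bar{\mathbb E}\big[\psi(s)\,\hat x\hat x^{\sf T}\big],$$
*we have*
$$\big\|Q-F(I+F)^{-1}\big\|_*=o(p).\tag{6}$$
*Every decoder satisfies*
$$\mathbb E\,\mathrm{Align}\le\tfrac1p\operatorname{tr}Q+o(1),\qquad \mathbb E\,\mathrm{Err}\ge\tfrac12\bar{\mathbb E}\operatorname{erfc}\big(\sqrt{s/2}\big)-o(1),\tag{7}$$
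*where the second bound concerns the clustering model.*

In words, label $i$ is seen through a scalar Gaussian channel with signal-to-noise ratio $s_i$, and $\theta$ through a vector Gaussian channel with signal-to-noise matrix $F$. The proof uses the cavity method (Talagrand, 2011). The difficulty is that $\hat x_i$ may be far from Gaussian and have strongly dependent coordinates, so the usual reasons for a cavity field to be Gaussian are absent.

**Optimal performance.** A storage constraint limits the spectrum of $F$. Optimizing (6) under this limit gives the main result.

**Theorem 2 (Exact storage–performance trade-off).** *For $\rho,c,R>0$ define*
$$\mathrm{Err}_*=\min_{0<\kappa\le1}\frac12\operatorname{erfc}\big(\sqrt{s_\kappa/2}\big),\qquad \mathrm{Align}_*=\max_{0<\kappa\le1}\frac{s_\kappa}{\rho\eta_\kappa}.$$
*The statements on* Err *below concern the clustering model, and those on* Align *concern both models.*

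1. *For every sequence of rate-$R$ schemes, there is an admissible $\mu$ with $\liminf\mathbb E\,\mathrm{Err}\ge\mathrm{Err}_*$, and one with $\limsup\mathbb E\,\mathrm{Align}\le\mathrm{Align}_*$.*
2. *For every $\epsilon>0$, there is a polynomial-time rate-$R$ scheme with $\limsup\mathbb E\,\mathrm{Err}\le\mathrm{Err}_*+\epsilon$ for all admissible $\mu$. There is also one with $\liminf\mathbb E\,\mathrm{Align}\ge\mathrm{Align}_*-\epsilon$ for all admissible $\mu$.*

The two parts are proved in Appendices A.4 and A.5. Time is counted in real arithmetic, and the degree of the polynomial depends on $\epsilon$. For PCA, equation (2) can be solved in closed form:
$$\mathrm{Align}_*=\max_{0<\kappa\le1}\frac{(\kappa\rho^2\eta_\kappa^2-c)_+}{\rho\eta_\kappa\,(c+\rho\eta_\kappa)}.$$
As $R\to\infty$ this becomes the eigenvector formula of Paul (2007).

**Phase transition.** By (3), Theorem 2 is non-trivial exactly when $\rho^2\Gamma(R)>c$. One might hope to lower this threshold by spending more bits on selected samples. Appendix A.6 shows that this is impossible.

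**Theorem 3 (Phase transition under a bit budget).** *If $\rho^2\Gamma(R)>c$, then $\mathrm{Err}_*<1/2$ and $\mathrm{Align}_*>0$. If $\rho^2\Gamma(R)\le c$, then for every sequence of schemes of total rate $R$ there is an admissible $\mu$ with $\mathbb E\,\mathrm{Err}\to1/2$, and one with $\mathbb E\,\mathrm{Align}\to0$.*

## 4 Clustering performance of sparse and quantized encoders

### 4.1 The total number of bits

By (3), $\Gamma(R)\le R/C_*$, with equality for $R\le R_*$. Theorem 3 therefore gives the following.

**Corollary 1 (Minimal storage).** *Non-trivial clustering or PCA requires total rate $R>C_*c/\rho^2$, which corresponds to*
$$C_*\,p^2/\rho^2\approx1.771\,p^2/\rho^2$$
*bits in all. Every larger rate suffices, provided that $c<\rho^2\eta(R_*)^2\approx0.512\,\rho^2$.*

Once $n$ exceeds about $1.96\,p/\rho^2$, further samples do not lower the storage needed to cross the threshold.

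### 4.2 Comparison to entry-wise operators

The sparsification, quantization and binarization maps of Liao et al. (2021) can also be applied to the entries of the data. Theorem 1 bounds what any decoder can then achieve (Appendix A.7).

**Proposition 1 (Entry-wise operators).** *Suppose that one fixed measurable map $f$ is applied to every coordinate of every sample, possibly after a common rotation. Let $\eta_f=\mathbb E[\mathbb E[\zeta\mid f(\zeta)]^2]>0$. Then part 1 of Theorem 2 holds with $(\kappa,\eta_\kappa)$ fixed to $(1,\eta_f)$. In particular, non-trivial clustering is impossible if $\rho^2\eta_f^2\le c$.*

If $f(\zeta)$ has an entropy of $R$ bits, the Gaussian rate-distortion bound gives $\eta_f\le\eta(R)$. The table shows the factor by which compression multiplies the sample size needed to cross the threshold.

| Bits per coordinate $R$ | 0.01 | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|---|
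| Optimal scheme: $1/\Gamma(R)$ | 177 | 17.7 | 7.08 | 3.54 | 1.78 | 1.14 |
| Entry-wise: at least $1/\eta(R)^2$ | 5276 | 59.7 | 11.7 | 4.00 | 1.78 | 1.14 |

The first row grows like $1/R$ and the second like $1/R^2$. For the sign map, $R=1$ and the factor is at least $\pi^2/4\approx2.47$.

**Remark 1 (Selective versus structured sparsification).** Liao et al. (2021) found that keeping the largest entries of a Gram matrix is better than keeping random ones. For stored samples at low rates, it is better to keep the *same* coordinates of every sample than the largest ones. A mixture in dimension $p'$ with signal-to-noise ratio $\rho'$ needs $p'/\rho'^2$ samples. Entry-wise thresholding lowers only $\rho'$, while dropping common coordinates lowers $p'$ in the same proportion.

### 4.3 Optimally sparsified and quantized samples

The scheme behind Theorem 2 has four steps.

1. Apply a shared random rotation to each sample.
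2. Keep the first $\kappa p$ coordinates.
3. Vector-quantize them with $R/\kappa$ bits per coordinate.
4. Run PCA on the reconstructions, and refine the result by approximate message passing.

The best level of sparsity depends on the problem. As $\rho^2\Gamma(R)$ decreases to $c$, the optimal $\kappa$ tends to $\min(1,R/R_*)$, the unique maximizer in (3). Near the threshold, then, a coordinate should receive at least $0.906$ bits or none. As $c\to0$, $s_\kappa$ increases to $\kappa\eta_\kappa\rho$, which is strictly increasing in $\kappa$, and the optimal $\kappa$ tends to one.

## 5 Concluding remarks

For separately stored samples, no compression improves on coordinate dropping followed by vector quantization, and the scalar equation (2) gives the resulting loss exactly. Theorem 1 does not refer to bits. It can be combined with any other constraint on the encoders that restricts the spectrum of $F$.

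The results assume Gaussian noise, a single signal direction, and encoders that each see one sample and do not interact. Mixtures with more classes, encoders that see batches of samples, and interactive protocols remain open.

## A Proofs and related discussions

### A.1 A central limit theorem in non-Gaussian directions

Sudakov (1978) and Diaconis and Freedman (1984) showed that a thin-shell vector is nearly Gaussian in a uniformly random direction. Jiang et al. (2019) study log-concave directions. We need directions that are only sub-Gaussian.

Call a centered random vector $a\in\mathbb R^N$ *$K$-regular* if, for all $d\ge1$ and $u\in\mathbb R^N$,
$$\|\langle a,u\rangle\|_{L^d}\le K\sqrt d\,\|u\|,\qquad \big\|\,\|a\|\,\big\|_{L^d}\le K\sqrt{N+d}.$$
A sum of boundedly many centered Gaussian vectors with bounded covariances is $O(1)$-regular, whatever their joint law.

**Lemma 1.** *Let $a,b\in\mathbb R^N$ be independent and $K$-regular, with $K$ fixed and $N\to\infty$. Put $C=\mathbb E\,aa^{\sf T}$, and assume*
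$$\sup_{\|A\|\le1}\mathbb E\,|a^{\sf T}Aa-\operatorname{tr}AC|=o(N).\tag{8}$$
*Then $\mathbb E[e^{\mathrm i\langle a,b\rangle/\sqrt N}\mid b]-e^{-b^{\sf T}Cb/(2N)}\to0$ in probability.*

*Proof.* For a tensor $T$ of order $k$, write $T[a]=N^{-k/4}\langle T,a^{\otimes k}\rangle$. If $a'$ is an independent copy of $a$, then
$$\|\mathbb Ea^{\otimes d}\|_F^2=\mathbb E\langle a,a'\rangle^d\le\big(K^4d(N+d)\big)^{d/2}.$$
Let Sym denote symmetrization. For even $L$ and $N\ge kL$, it follows that
$$\mathbb E\,T[a]^L\le\|\mathrm{Sym}\,T^{\otimes L}\|_F\,(2K^4kL)^{kL/4}.\tag{9}$$
In particular, every moment of $T[a]$ is bounded uniformly over $\|T\|_F\le1$.

*Step 1: tensors with small flattenings are negligible.* Let $T$ be symmetric with $\|T\|_F\le1$. Suppose that each of its $N^j\times N^{k-j}$ flattenings, $1\le j<k$, has operator norm at most $\epsilon=L^{(1-k)L}$.

The quantity $\|\mathrm{Sym}\,T^{\otimes L}\|_F^2$ is an average, over $(kL)!$ permutations, of full contractions of $L$ left copies of $T$ with $L$ right copies. For $L!(k!)^L$ of the permutations, each left copy is contracted entirely with one right copy, and the value is at most one.

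For any other permutation, some left copy and some right copy share between $1$ and $k-1$ indices. Contracting these first gives a tensor of Frobenius norm at most $\epsilon$. The remaining contraction joins only distinct tensors, so by Cauchy–Schwarz it is at most the product of their Frobenius norms. Thus
$$\|\mathrm{Sym}\,T^{\otimes L}\|_F^2\le\frac{L!(k!)^L}{(kL)!}+\epsilon\le2e^{kL}L^{(1-k)L},$$
and (9) gives
$$\|T[a]\|_{L^2}\le C_{k,K}\,L^{1/2-k/4}.\tag{10}$$
For $k\ge3$ this bound tends to zero as $L\to\infty$.

*Step 2: comparison with a Gaussian vector.* Let $g\sim\mathcal N(0,C)$. Since $\|C\|\le2K^2$, the vector $g$ is $O(1)$-regular and satisfies (8). We prove by induction on $k$ that
$$\sup_{\|T\|_F\le1}\big\|T[a]-\mathbb E\,T[g]\big\|_{L^2}\to0,\tag{11}$$
together with the same statement for $g$ in place of $a$. We may take $T$ symmetric. By (9), convergence in $L^1$ implies convergence in every $L^d$.

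The case $k=1$ follows from regularity. For $k=2$, write $T=T_1+T_2$, where $T_2$ carries the eigenvalues of modulus above $M/\sqrt N$. Then $\|T_2\|_*\le\sqrt N/M$, so $\mathbb E|T_2[a]|$ and $\mathbb E|T_2[g]|$ are at most $2K^2/M$. Apply (8) to $T_1$, and let $M\to\infty$.

For $k\ge3$ we use a greedy decomposition in the spirit of De and Servedio (2014). Fix $L$, with $\epsilon$ as above. If some flattening of $T$ has norm above $\epsilon$, there are unit tensors $U,V$ of lower order with $\lambda=\langle T,U\otimes V\rangle>\epsilon$. Subtracting $\lambda\,\mathrm{Sym}(U\otimes V)$ lowers $\|T\|_F^2$ by at least $\lambda^2$. After at most $\epsilon^{-2}$ such steps,
$$T[\cdot]=\sum_j\lambda_jU_j[\cdot]\,V_j[\cdot]+T'[\cdot],\qquad|\lambda_j|\le1,$$
where $T'$ is as in Step 1.

By induction, $U_j[a]V_j[a]$ and $U_j[g]V_j[g]$ both differ from $\mathbb EU_j[g]\,\mathbb EV_j[g]$ by $o(1)$ in $L^2$, uniformly in $T$. By (10), the upper limit of the left side of (11) is $O(L^{1/2-k/4})$. Letting $L\to\infty$ proves (11).

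*Step 3: conclusion.* By (11), $D_k=N^{-k/4}(\mathbb Ea^{\otimes k}-\mathbb Eg^{\otimes k})$ satisfies $\|D_k\|_F\to0$. Given $b$, the $k$th moments of $\langle a,b\rangle/\sqrt N$ and $\langle g,b\rangle/\sqrt N$ differ by $D_k[b]$. This tends to zero in $L^2$, by (9) applied to $b$.

On the event $\|b\|\le M\sqrt N$, the Taylor remainders of order $d$ of both conditional characteristic functions are at most $(C_KM\sqrt d)^d/d!$. Let $N$, then $d$, then $M$ tend to infinity. ∎

### A.2 Concentration of the matrix overlap

We now choose $H$ so that posterior samples of $\theta$ satisfy (8). Weak Gaussian side information is a standard way of controlling posterior covariances (see El Alaoui and Montanari, 2022). Choosing it by a penalized maximization follows the contact-point argument of Mourrat (2021).

We start with an elementary bound. Let $u^1,u^2$ be conditionally i.i.d., each with marginal law $\gamma$. Let $\hat u$ and $\Sigma_u$ be their conditional mean and covariance, and assume $\mathbb E\|\Sigma_u\|_F^2\le p^{3/2}$. Expanding around $\hat u$ gives, for $\|A\|\le1$,
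$$\mathbb E\,|u^{1\sf T}Au^2-\hat u^{\sf T}A\hat u|\le\mathbb E\|\Sigma_u\|_F+2\,\mathbb E\big[\|\hat u\|\,\|\Sigma_u\|^{1/2}\big]\le3p^{7/8}.\tag{12}$$

Put $\ell(u,v,x)=\exp(\beta v\langle u,x\rangle-\beta^2v^2\|u\|^2/2)$ and $L_i(u)=\iint\ell(u,v,x)\,P_v(dv)\,\nu_i(dx)$. The likelihood ratio of all the observations against pure noise is
$$Z(H)=\int e^{\langle y_0,H^{1/2}u\rangle-u^{\sf T}Hu/2}\prod_{i=1}^nL_i(u)\,\gamma(du).$$
Let $\mathbb P_i$ be the law obtained from the true law $\mathbb P$ by replacing $x_i$ with an independent draw from $\gamma$. Then $d\mathbb P/d\mathbb P_i=\ell_i:=\ell(\theta,v_i,x_i)$.

**Lemma 2.** *Uniformly over $0\preceq H\preceq2I$, we have $\operatorname{Var}\log Z(H)=O(p)$.*

*Proof.* Let $Z_{-i}$ omit the factor $L_i$, and put $\Delta_i=\log(Z/Z_{-i})$. Then $e^{\Delta_i}=\mathbb E_i[\ell_i\mid\mathcal F]$, so $\mathbb Ee^{-\Delta_i}=1$ and $\mathbb E[e^{\Delta_i}/\ell_i]=1$. Both $-\Delta_i$ and $\Delta_i-\log\ell_i$ therefore have exponential upper tails. Since $\mathbb E\log^2\ell_i=O(1)$, we get $\mathbb E\Delta_i^2=O(1)$.

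Given $\theta$, the variables $\xi_0,o_1,\dots,o_n$ are independent, and $\nabla_{\xi_0}\log Z=H^{1/2}\hat\theta$. The Efron–Stein and Gaussian Poincaré inequalities give
$$\mathbb E\operatorname{Var}(\log Z\mid\theta)\le2p+\sum_i\mathbb E\Delta_i^2=O(p).$$

Next, $v_iz_i$ is centered and independent of $(\theta,Z_{-i})$. Differentiating $y_0$ and the densities of the $x_i$ in $\theta$ therefore gives
$$\nabla_\theta\,\mathbb E[\log Z\mid\theta]=H\,\mathbb E[\hat\theta\mid\theta]+\beta\sum_i\mathbb E[v_iz_i\Delta_i\mid\theta].$$
The coordinates of $v_iz_i$ are orthonormal, so $\|\mathbb E[v_iz_i\Delta_i\mid\theta]\|^2\le\mathbb E[\Delta_i^2\mid\theta]$. The mean square of the gradient is thus $O(p+\beta^2n^2)=O(p)$. The Poincaré inequality in $\theta$ completes the proof. ∎

**Lemma 3.** *There is $0\preceq H\preceq p^{-1/8}I$ such that $\mathbb E\|\Sigma\|_F^2\le p^{9/8}$ and, for conditionally independent posterior samples $\theta^1,\theta^2$,*
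$$\sup_{\|A\|\le1}\mathbb E\,|\theta^{1\sf T}A\theta^2-\operatorname{tr}AQ|=O(p^{7/8}).$$

*Proof.* Let
$$\phi(H)=\mathbb E\log Z(H)=\phi(0)+\tfrac12\operatorname{tr}H-I(\theta;y_0\mid o_1,\dots,o_n).$$
By (4), $\nabla\phi=Q/2$. Put $\delta=p^{-1/8}$, and let $H$ maximize $\phi(H)-\|H\|_F^2/(4\delta)$ over $H\succeq0$. A maximizer exists because $\phi$ is continuous and grows at most linearly.

First-order optimality gives $\langle\delta Q-H,H'-H\rangle\le0$ for all $H'\succeq0$. Taking $H'=\delta Q$ shows that $H=\delta Q\preceq\delta I$. For $0\preceq A\preceq I$ and $t>0$, maximality then gives
$$\phi(H+tA)-\phi(H)-\frac t2\operatorname{tr}AQ\le\frac{t^2p}{4\delta}.\tag{13}$$
For $A=I$, the left side is $\frac{t^2}4\mathbb E\|\Sigma\|_F^2+o(t^2)$ as $t\to0$, by (4). Hence $\mathbb E\|\Sigma\|_F^2\le p/\delta$.

Now take $t=p^{-1/4}$ and add an observation $y'=(tA)^{1/2}\theta+\xi'$ with fresh noise. The new likelihood ratio $Z'$ has the law of $Z(H+tA)$. The variable $U=\mathbb E[\log(Z'/Z)\mid\mathcal F]$ is the relative entropy, with respect to $\gamma$, of the conditional law of $y'$. It is therefore at least half the squared norm of the conditional mean:
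$$U-\tfrac t2\,\hat\theta^{\sf T}A\hat\theta\ge0.$$
By (13), this non-negative difference has mean at most $t^2p/(4\delta)$. By Lemma 2, $\operatorname{Var}U=O(p)$. Consequently
$$\mathbb E\,|\hat\theta^{\sf T}A\hat\theta-\operatorname{tr}AQ|\le O(\sqrt p/t)+tp/\delta=O(p^{7/8}).$$
For general $A$, write its symmetric part as a difference of two positive semidefinite matrices. Finally, apply (12). ∎

### A.3 Proof of Theorem 1

**Lemma 4 (Cavity identities).** *With $H$ as in Lemma 3, uniformly over $i$ and $\|A\|\le1$,*
$$\beta\,\mathbb E[v_iz_i^{\sf T}A\hat\theta]=\beta^2\,\mathbb E_0\big[\psi(s_i)\,\hat x_i^{\sf T}A(I-Q)\hat x_i\big]+o(1).\tag{14}$$
*In the clustering model, uniformly over $i\ne j$,*
$$\mathbb E\,\big|\mathbb E[v_i\mid\mathcal F]\big|=\mathbb E_0\operatorname{erf}\big(\sqrt{s_i/2}\big)+o(1),\qquad \mathbb E\,|\mathrm{Cov}(v_i,v_j\mid\mathcal F)|=o(1).\tag{15}$$

*Proof.* It suffices to treat an arbitrary sequence $(i,j,A)$, and we may pass to subsequences. We omit the index $i$ where possible.

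Under $\mathbb P_i$, the posterior of $(\theta,v_i,x_i)$ is $\pi\otimes P_v\otimes\nu_i$, where $\pi$ is the posterior of $\theta$ given the other observations. The random measures $\pi$ and $\nu_i$ are independent. Let $(\theta^l,v^l,x^l)_{l\ge1}$ be conditionally i.i.d. draws from this product, and let $\langle\cdot\rangle$ denote its average. Put $\ell^l=\ell(\theta^l,v^l,x^l)$ and $W=\langle\ell\rangle$.

Under $\mathbb P$, consider the joint law of the observations, the true $(\theta,v_i,x_i)$, and one further posterior draw. By Bayes' rule, it is the $\mathbb P_i$-law of the observations and the first two draws, tilted by
$$D=\ell^1\ell^2/W.$$

*Step 1: concentration under $\mathbb P_i$.* The variables $\log\ell^l$ are tight and $\mathbb E_iW=1$, so $1/D$ is tight under $\mathbb P_i$. Events of vanishing tilted probability therefore have vanishing $\mathbb P_i$-probability. Each $\theta^l$ has law $\gamma$, which supplies uniform integrability. Lemma 3 now gives
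$$\sup_{\|A'\|\le1}\mathbb E_i\,|\theta^{1\sf T}A'\theta^2-\operatorname{tr}A'Q|=o(p).$$
For fixed $r$, the vector $a=(\theta^1,\dots,\theta^r)$ is thus $O(1)$-regular and satisfies (8). Its covariance has diagonal blocks $I$ and off-diagonal blocks $Q'$, where $\|Q'-Q\|_*=o(p)$.

*Step 2: Gaussian fields.* Define
$$g^l=\beta\langle\theta^l,x^l\rangle,\qquad h=\beta\,x^{1\sf T}A\theta^2,$$
$$\tau=\beta^2\operatorname{tr}AQ,\qquad\alpha=\beta^2\hat x^{\sf T}A\hat x,\qquad\alpha'=\beta^2\hat x^{\sf T}AQ\hat x.$$
Each $x^l$ has law $\gamma$. So any fixed linear combination of $h,g^1,\dots,g^r$ equals $\langle a,b\rangle/\sqrt{rp}$ for an $O(1)$-regular $b$ determined by the $x^l$. Moreover, $a$ is independent of $(o_i,(v^l,x^l)_l)$. By Lemma 1, the fields are asymptotically centered Gaussian given these variables.

Their covariances are bilinear forms in the $x^l$. Replacing $Q'$ by $Q$ changes each form by at most $\beta^2\|Q'-Q\|_*=o(1)$ in $L^1$. We evaluate forms in a single $x^l$ by Gaussian concentration, and forms in two different $x^l$ by (5) and (12). Up to errors that vanish in probability,
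$$\operatorname{Var}g^l=\rho,\qquad\mathrm{Cov}(g^l,g^{l'})=s\quad(l\ne l'),\qquad\operatorname{Var}h=\beta^2\|A\|_F^2,$$
$$\mathrm{Cov}(h,g^1)=\tau,\qquad\mathrm{Cov}(h,g^2)=\alpha,\qquad\mathrm{Cov}(h,g^l)=\alpha'\quad(l\ge3).$$

All these parameters are bounded in $L^2$. Along a subsequence they converge in law, jointly with $h$ and $(g^l,v^l)_l$. We keep the same letters for the limits. Given the parameters, the limiting fields are Gaussian with the covariances above, and independent of the $v^l$. In particular $G=\lim_r\frac1r\sum_{l\le r}g^l$ is $\mathcal N(0,s)$, with $\mathrm{Cov}(h,G)=\alpha'$. The differences $g^l-G$ are i.i.d. $\mathcal N(0,\rho-s)$ and independent of $G$.

*Step 3: the limiting tilt.* The weight $\ell^l$ converges in law to $\exp(v^lg^l-\rho(v^l)^2/2)$. Both have mean one, so $\ell^l$ is uniformly integrable. By truncation, $\frac1r\sum_{l\le r}\ell^l\to W$ in $L^1$ as $r\to\infty$, uniformly in $p$. Hence $W$ converges, jointly with the other variables, to
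$$W_s(G)=\int e^{vG-sv^2/2}\,P_v(dv).$$
It follows that $D$ converges to $D_\infty=\ell^1\ell^2/W_s(G)$. This limit has mean one, so $D$ is uniformly integrable and the tilted laws converge as well.

*Step 4: proof of (14).* Since $z_i=x_i-\beta v_i\theta$, the left side of (14) equals
$$\mathbb E_i\big[D\,v^1h\big]-\mathbb E_i\big[D\,(v^1)^2\beta^2\theta^{1\sf T}A\theta^2\big].$$
The second expectation is $\tau+o(1)$, by Lemma 3 and boundedness of moments.

For the first, we check uniform integrability. Write $h=\beta\|\theta^2\|h'$. Under $\mathbb P_i$ and given $\theta^2$, the variable $h'$ is centered Gaussian with variance at most one. Also $\mathbb E_i[D\log D]=2\mathbb E\log\ell_i-\mathbb E\log W\le\rho$. The entropy inequality gives
$$\mathbb E_i[Dh'^2]\le4\big(\rho+\log\mathbb E_ie^{h'^2/4}\big)=O(1).$$
Under the tilted law, $v^1\sim P_v$ and $\theta^2\sim\gamma$. By Hölder's inequality, $v^1h$ is bounded in $L^{3/2}$ under that law, and we may pass to the limit.

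In the limit, condition on the parameters and integrate by parts in the Gaussian vector $(h,g^1,g^2,G)$:
$$\begin{aligned}\mathbb E[D_\infty v^1h]&=\tau\,\mathbb E[D_\infty(v^1)^2]+\alpha\,\mathbb E[D_\infty v^1v^2]-\alpha'\,\mathbb E\Big[D_\infty v^1\frac{W_s'(G)}{W_s(G)}\Big]\\&=\tau+(\alpha-\alpha')\,\mathbb E\frac{W_s'(G)^2}{W_s(G)}\\&=\tau+(\alpha-\alpha')\,\psi(s).\end{aligned}$$
For the last step, note that $W_s$ is the likelihood ratio of $sv+\sqrt s\,\zeta$ against $\mathcal N(0,s)$, and $W_s'/W_s$ is the posterior mean of $v$. The terms $\tau$ cancel, which proves (14).

*Step 5: proof of (15).* As in Step 3, $\langle v\ell\rangle$ converges to $W_s'(G)=e^{-s/2}\sinh G$. Therefore
$$\mathbb E\,\big|\mathbb E[v_i\mid\mathcal F]\big|=\mathbb E_i|\langle v\ell\rangle|\to\mathbb E\big[e^{-s/2}|\sinh G|\big]=\mathbb E\operatorname{erf}\big(\sqrt{s/2}\big).$$

For the covariance, replace both $x_i$ and $x_j$ by independent noise, and repeat Steps 1–3 with the weight $\ell_i\ell_j$. There are now two sequences of fields. Their cross-covariances are $\beta^2x_i^{l\,\sf T}Mx_j^{l'}$ with $M$ deterministic and $\|M\|\le1$, and these are $O(p^{-1/2})$ in $L^2$ by independence. The two limiting sequences are thus independent given the parameters.

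The posterior probabilities of $(v_i,v_j)=(e,e')$ consequently converge, jointly in law, to quantities proportional to $\exp(eG_i+e'G_j)$. This is a product law, so the posterior covariance tends to zero in probability. The weight $\ell_i\ell_j$ is uniformly integrable, so the same holds under $\mathbb P$. ∎

*Proof of Theorem 1.* The gradient in $\theta$ of the log-density of $(\theta,y_0,x_1,\dots,x_n)$ given $v$ is
$$-\theta+H^{1/2}\xi_0+\beta\sum_iv_iz_i.$$
It has conditional mean zero given $v$, the $x_i$ and all the $y_i$ including $y_0$, and these variables determine $\hat\theta$. Hence, for $\|A\|\le1$,
$$\operatorname{tr}AQ=\mathbb E[\theta^{\sf T}A\hat\theta]=\mathbb E[\xi_0^{\sf T}H^{1/2}A\hat\theta]+\beta\sum_i\mathbb E[v_iz_i^{\sf T}A\hat\theta].$$
The first term has modulus at most $\|H\|^{1/2}p=o(p)$. By (14), the second is $\operatorname{tr}A(I-Q)F+o(p)$, uniformly in $A$. By duality, $\|Q(I+F)-F\|_*=o(p)$. Multiplying by $(I+F)^{-1}$ gives (6).

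For any $\mathcal F$-measurable unit vector $\hat u$,
$$\mathbb E\langle\hat u,\theta\rangle^2\le\operatorname{tr}Q+\mathbb E\|\Sigma\|=\operatorname{tr}Q+o(p).$$
As $\|\theta\|^2/p\to1$, this is the first bound in (7). For any $\mathcal F$-measurable $\hat v\in\{\pm1\}^n$,
$$\mathbb E\big[|\hat v^{\sf T}v|\,\big|\,\mathcal F\big]\le\sum_i\big|\mathbb E[v_i\mid\mathcal F]\big|+\Big(\sum_{i,j}|\mathrm{Cov}(v_i,v_j\mid\mathcal F)|\Big)^{1/2}.$$
The second bound now follows from (15). ∎

Since $\|F\|\le n\beta^2=O(1)$, equation (6) and the definition of $F$ give
$$\frac1p\operatorname{tr}Q=\frac1p\operatorname{tr}\frac{F}{I+F}+o(1),\qquad \bar{\mathbb E}[s\psi(s)]=\frac1n\operatorname{tr}QF=\frac1n\operatorname{tr}\frac{F^2}{I+F}+o(1).\tag{16}$$

### A.4 Proof of Theorem 2: the converse

The next lemma is a weighted form of the Gaussian rate-distortion bound. The weight is needed because $\psi(s_i)$ depends on the message.

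**Lemma 5.** *Let $w_i(o_i)\in[0,1]$ vanish whenever $m_i$ is longer than $B\le\infty$, and let $\bar w=\bar{\mathbb E}w>0$. Then the eigenvalues of $\bar{\mathbb E}[w\,\hat x\hat x^{\sf T}]$ can be written as $\bar w\,\eta(r_k)+e_k$, $k\le p$, with*
$$r_k\ge0,\qquad\sum_kr_k\le B+O(\sqrt p/\bar w),\qquad\sum_ke_k^2\le2.$$

*Proof.* Use coordinates in an orthonormal eigenbasis, and let $\tilde{\mathbb E}=\bar{\mathbb E}[w\,\cdot\,]/\bar w$. Put
$$b_k=\tilde{\mathbb E}\,[x]_k^2,\qquad d_k=\tilde{\mathbb E}\,[x-\hat x]_k^2\in(0,b_k],\qquad r_k=\tfrac12\log_2(b_k/d_k).$$
The $k$th eigenvalue is $\bar w(b_k-d_k)=\bar w\,b_k\,\eta(r_k)$. So $|e_k|\le\big|\bar{\mathbb E}[w([x]_k^2-1)]\big|$, and Bessel's inequality gives $\sum_ke_k^2\le2$.

The relative entropy $\mathrm{KL}(\nu\|\gamma)$ is at least the $\nu$-average of the log-density of $\mathcal N(\hat x,\operatorname{diag}(d_k))$ with respect to $\gamma$. Therefore
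$$\tilde{\mathbb E}\,\mathrm{KL}(\nu\|\gamma)\ge\frac12\sum_k(b_k-1-\log d_k)\ge\log2\sum_kr_k.$$

For an upper bound, let $\gamma_m$ be $\gamma$ conditioned on the message. Then
$$\mathrm{KL}(\nu\|\gamma)=\log\frac1{\mathbb P_0(m)}+\mathrm{KL}(\nu\|\gamma_m).$$
The last term is non-negative, and by (5) its mean is $I(x;y\mid m)\le I(x;y)\le\sqrt p/2$. There are fewer than $M=2^{B+1}$ strings of length at most $B$. Summing over them,
$$\sum_m\mathbb P_0(m)\log_+\frac1{M\,\mathbb P_0(m)}\le1.$$
Thus $\tilde{\mathbb E}\,\mathrm{KL}(\nu\|\gamma)\le(B+1)\log2+(1+\sqrt p/2)/\bar w$. ∎

We next show that it is best to divide the bits equally over a subset of the directions.

**Lemma 6.** *Let $\omega>0$ and $\chi(r)=\omega\eta(r)/(1+\omega\eta(r))$. For every probability measure $\lambda$ on $[0,\infty)$ with mean at most $R$, there is $\kappa\in(0,1]$ such that*
$$\int\chi\,d\lambda\le\kappa\,\chi(R/\kappa),\qquad\int\eta\chi\,d\lambda\le\kappa\,\eta_\kappa\,\chi(R/\kappa).$$

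*Proof.* We may assume $J=\int\chi\,d\lambda>0$. Since $\chi$ is increasing and concave, $J\le\chi(R)$. Since $\chi$ is bounded and continuous, some $\kappa\in(0,1]$ satisfies $\kappa\chi(R/\kappa)=J$.

We have $r/\chi(r)=\Psi(\eta(r))$, where
$$\Psi(t)=\frac{1+\omega t}{2\omega\log2}\cdot\frac{-\log(1-t)}{t}.$$
This is a power series with positive coefficients, so it is convex and strictly increasing on $[0,1)$. Jensen's inequality for the probability measure $\chi\,d\lambda/J$ gives
$$\Psi\Big(\frac1J\int\eta\chi\,d\lambda\Big)\le\frac1J\int r\,d\lambda\le\frac{R/\kappa}{\chi(R/\kappa)}=\Psi(\eta_\kappa).$$
Hence $\int\eta\chi\,d\lambda\le\eta_\kappa J$. ∎

*Proof of Theorem 2, part 1.* The prior $\mu=\beta\theta$ gives probability $1-o(1)$ to the shell $\big|\|\mu\|^2-\rho\big|\le p^{-1/4}$. Both criteria are bounded, so it suffices to bound their expectations under this prior. We fix a value of the seed that performs at least as well as the average, and apply Theorem 1.

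Along any subsequence, pass to a further one on which the $\bar{\mathbb E}$-law of $s$ converges to that of a variable $S$. First moments converge too, because $s\le\beta^2\|\hat x\|^2$ is bounded in $L^2$. Put $q=\mathbb E\psi(S)$ and $\bar s=\mathbb ES$. We claim that, along a further subsequence, some $\kappa$ satisfies
$$\bar s\le s_\kappa,\qquad\lim\tfrac1p\operatorname{tr}Q\le\frac{s_\kappa}{\rho\eta_\kappa}.\tag{17}$$

If $q=0$, then $S=0$ and $\operatorname{tr}F=o(p)$, so (17) follows from (16).

If $q>0$, apply Lemma 5 with $w=\psi(s)$ and $B=Rp$. The empirical law of the $r_k$ has a subsequential limit $\lambda$ with mean at most $R$. The spectral distribution of $F$ converges to the law of $\omega\eta(r)$ under $\lambda$, where $\omega=\rho q/c$. So (16) becomes
$$\lim\tfrac1p\operatorname{tr}Q=\int\chi\,d\lambda,\qquad\mathbb E[S\psi(S)]=\rho q\int\eta\chi\,d\lambda.$$
Since $\psi$ is increasing, $\mathbb E[S\psi(S)]\ge q\bar s$. Since it is concave, $q\le\psi(\bar s)$. With $\kappa$ from Lemma 6,
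$$\bar s\le\rho\eta_\kappa\cdot\kappa\chi(R/\kappa)=\frac{\kappa\rho^2\eta_\kappa^2\,q}{c+\rho\eta_\kappa q}\le\Phi_\kappa(\bar s).$$
Hence $\bar s\le s_\kappa$. The same display then gives $\rho\eta_\kappa\int\chi\,d\lambda\le\Phi_\kappa(s_\kappa)=s_\kappa$, which proves (17).

The function $s\mapsto\operatorname{erfc}(\sqrt{s/2})$ is convex and decreasing. Combining (7), (17) and Jensen's inequality proves both bounds. ∎

### A.5 Proof of Theorem 2: achievability

We use the following case of the state evolution theorem of Montanari and Venkataramanan (2021, Section 4 of the arXiv version), with posterior-mean denoisers. These are linear maps and hyperbolic tangents, hence Lipschitz.

> Consider model (1) in dimension $k$, with $k/n\to c'$ and a signal $\mu'$ of uniformly random direction such that $\|\mu'\|^2\to\rho'>\sqrt{c'}$. Approximate message passing, started from the top singular vector and run for $t$ steps, returns two vectors. The first is a unit vector whose squared cosine with $\mu'$ tends to $s^{(t)}/\rho'$. The second lies in $\mathbb R^n$, and its joint empirical law with $v$ tends, up to a global sign, to that of $(\sqrt{s^{(t)}}\,v+\zeta,\ v)$. Here $s^{(0)}>0$ and
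> $$s^{(t+1)}=\frac{\rho'^2\psi(s^{(t)})}{c'+\rho'\psi(s^{(t)})}.$$

It remains to deliver such data to the decoder. We simulate a Gaussian channel by rejection sampling, a standard device (Harsha et al., 2010), on blocks short enough for polynomial running time.

Fix $\kappa$ with $s_\kappa>0$; if there is none, the claim is trivial. Fix $r<R/\kappa$ close to $R/\kappa$, and put $\eta=\eta(r)$ and $\delta=(R/\kappa-r)/3$. Let $L=\lceil C_0\log p\rceil$ and $k=L\lfloor\kappa p/L\rfloor$.

*Encoder.* The seed contains a Haar orthogonal matrix $O$. The encoder splits the first $k$ coordinates of $Ox_i$ into blocks of length $L$. For a block $u$, let $P_u=\mathcal N(\sqrt\eta\,u,(1-\eta)I_L)$, and let $\Lambda_u$ be its density with respect to $\mathcal N(0,I_L)$.

For each block of each sample, the seed provides $2^{\lceil L(r+2\delta)\rceil}$ independent standard Gaussian candidates. The encoder accepts a candidate $y$ with probability $\min(1,\Lambda_u(y)/M)$, where $M=2^{L(r+\delta)}$. It stores the index of the first accepted candidate, or the index 1 if there is none. For large $p$ this uses at most $Rp$ bits per sample, and it takes time $p^{O(1)}$.

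*Accuracy.* Let $e(u)=P_u(\Lambda_u>M)$. An accepted candidate has density proportional to $\min(\Lambda_u,M)$, a function of total mass at least $1-e(u)$. The law of the selected candidate is therefore within total variation distance $3e(u)+\exp(-2^{L\delta-1})$ of $P_u$.

Suppose first that $u\sim\mathcal N(0,I_L)$, and write $y=\sqrt\eta\,u+\sqrt{1-\eta}\,\xi$. Then
$$\log\Lambda_u(y)=Lr\log2+\tfrac12(\|y\|^2-\|\xi\|^2).$$
Both squared norms are $\chi^2_L$ variables, so $\mathbb Ee(u)\le2e^{-c_\delta L}$ for some $c_\delta>0$.

In the actual model, $u$ has a mean of squared norm at most $v_i^2\|\mu\|^2$. By Cauchy–Schwarz, $\mathbb Ee(u)\le e^{v_i^2\|\mu\|^2/2}(2e^{-c_\delta L})^{1/2}$. With probability tending to one, $\max_iv_i^2\le4\log n$. For $C_0$ large, the total variation errors of all the blocks then sum to $o(1)$.

*Decoder.* Up to total variation $o(1)$, the selected candidates follow model (1) in dimension $k$, with $\mu'=\sqrt\eta\,(O\mu)_{1:k}$. Thus $\rho'=\kappa\eta\rho$ and $c'=\kappa c$, and $\rho'^2>c'$ when $r$ is close enough to $R/\kappa$. The state evolution map is $\Phi_\kappa$ with $\eta$ in place of $\eta_\kappa$. By concavity, its iterates converge to its positive fixed point $s$.

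Taking signs of the second output gives a misclassification rate that tends to $\frac12\operatorname{erfc}(\sqrt{s/2})$ as $n\to\infty$ and then $t\to\infty$. Padding the first output with zeros and applying $O^{\sf T}$ gives an alignment that tends to $\kappa s/\rho'=s/(\rho\eta)$. As $r\uparrow R/\kappa$, we have $s\to s_\kappa$. Choosing the best $\kappa$ for each criterion proves part 2. ∎

### A.6 Proof of Theorem 3

The first statement follows from (2) and (3). For the second, assume $\rho^2\Gamma(R)\le c$, and use the prior $\mu=\beta\theta$ as in Appendix A.4.

Under this prior, the probability of exceeding $Rnp$ bits tends to zero. By Markov's inequality, we may fix a seed for which it still tends to zero and whose performance is at most $o(1)$ worse than the average. Define $S$ along a subsequence as before. It suffices to show that $S=0$.

Fix $\delta>0$ and an integer $J$ with $\Gamma(J\delta)\ge1-\delta$. Assign to each message the class
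$$j(m)=\min\{J,\lceil\mathrm{length}(m)/(\delta p)\rceil\}.$$
The marginal law of $x_i$ is a mixture of the laws $\mathcal N(0,(1+\beta^2v^2)I_p)$, so it is within total variation $O(p^{-1/2})$ of $\gamma$. Since $j(m)$ is bounded, the budget gives $\bar{\mathbb E}[j(m)\delta]\le R+\delta+o(1)$.

Split $F=\sum_jF_j$ according to the weights $w^{(j)}=\psi(s)1_{\{j(m)=j\}}$. Apply Lemma 5 with $B=j\delta p$ for $j<J$, and with $B=\infty$ for $j=J$. Since $\eta^2\le\Gamma\le1$ and $\Gamma$ is concave,
$$p^{-1/2}\|F_j\|_F\le\frac\rho c\,\bar w^{(j)}\sqrt{\Gamma(j\delta)+\delta}+o(1).$$
When $\bar w^{(j)}\le p^{-1/4}$, the left side is $o(1)$ without any bound on the $r_k$, so the inequality holds in that case too.

Sum over $j$, and apply the Cauchy–Schwarz and Jensen inequalities:
$$\frac1p\|F\|_F^2\le\frac{\rho^2}{c^2}\,\bar{\mathbb E}[\psi(s)^2]\,\big(\Gamma(R+\delta)+\delta\big)+o(1).$$
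By (16), $\bar{\mathbb E}[s\psi(s)]\le\frac1n\|F\|_F^2+o(1)$. Letting $p\to\infty$ and then $\delta\to0$ yields
$$\mathbb E[S\psi(S)]\le\frac{\rho^2\Gamma(R)}c\,\mathbb E[\psi(S)^2]\le\mathbb E[\psi(S)^2].$$
Since $0<\psi(s)<s$ for $s>0$, this forces $S=0$. Then $\operatorname{tr}F=o(p)$, and (7) and (16) complete the proof. ∎

### A.7 Proof of Proposition 1

The prior and the noise are rotation invariant, so the rotation can be ignored. With $t_i=0$, the covariance $\Sigma_i$ is diagonal and $\mathbb E_0\|\Sigma_i\|_F^2\le3p$. Hence (5) holds for large $p$.

The coordinates of $\hat x$ are then i.i.d. and centered, with variance $\eta_f$ and fourth moment at most 3. The variables $[\hat x]_k[\hat x]_l-\eta_f1_{\{k=l\}}$, $k\le l$, are orthogonal and bounded in $L^2$. Bessel's inequality gives
$$\big\|F-n\beta^2\eta_f\,\bar{\mathbb E}[\psi(s)]\,I\big\|_F=O(1).$$
The spectral distribution of $F$ therefore converges to the point mass at $\rho q\eta_f/c$. The proof of (17) now applies with $(\kappa,\eta_\kappa)=(1,\eta_f)$, and Lemmas 5 and 6 are not needed. ∎
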